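# End-to-End Gradient Descent Trains Deep Softmax Transformers into Near-Optimal In-Context Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax transformers can run normalized gradient descent on an in-context classification loss, but the known training guarantee relies on teaching one layer to imitate an algorithm. We analyze end-to-end training of an $L$-layer looped softmax transformer whose only supervision is the true classifier. Each prompt holds $n$ Gaussian examples in dimension $d$, stored in a read-only channel. For every $L$ above an absolute constant, we prove that gradient descent from zero follows an explicit power-law learning curve. After polynomially many steps it reaches error $\tilde O((d/n)^{1-1/(2L)})$. With $L=\lceil\log n\rceil$ layers this is $\tilde O(d/n)$, which is optimal among all estimators up to logarithms. At fixed depth, no stable isotropic weights have a better exponent. The learned algorithm is not normalized gradient descent, whose error at these depths is of order $\sqrt{d/n}$ up to logarithms. Instead, training makes the attention sharpen geometrically from layer to layer.

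## 1 Introduction

Pretrained transformers can solve a new task from examples placed in the prompt (Brown et al., 2020; Garg et al., 2022). A common explanation of this in-context learning (ICL) is that successive layers carry out successive steps of a learning algorithm. Many constructions show that suitable weights exist. They leave open which algorithm pretraining selects in a deep model, and how good that algorithm is.

Zhang and Cao (2026) took an important step for classification. They observed that one softmax attention layer computes one step of normalized gradient descent (NGD) on the exponential loss. They trained a single layer against a gradient-descent teacher and then looped it. Their error bound reaches the optimal order $d/n$ at a depth of order $n/d$, up to logarithms. They also trained deep looped models directly on the true classifier in experiments, and left the theory of such end-to-end training open.

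We develop that theory for Gaussian features, in their architecture with the data channel held fixed. The contributions are as follows.

- **End-to-end training.** We determine the learning curve of gradient descent from zero initialization, up to factors polynomial in $L$. After $t$ steps with learning rate $\eta$, the squared error is of order $\frac dn(1+\eta t/n)^{-(L-1)/(L+1)}$. Training uses no teacher, intermediate supervision or layerwise schedule.
- **Statistical optimality.** Training reaches error $\tilde O((d/n)^{1-1/(2L)})$. Logarithmic depth therefore gives the optimal rate. The prompt length need only be nearly linear in $d$, whereas the one-layer analysis of Zhang and Cao assumes $n=\Omega(d^2)$.
- **A sharp depth exponent.** For fixed $d$ and $L$, we prove a matching lower bound over all stable isotropic weights.
- **The learned algorithm.** NGD with step size at most one has error $\Omega(L^{-1/4}\sqrt{d/n})$ in our regime. Training moves away from it by using a value block that NGD leaves at zero.

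**Notation.** The letters $c,C$ denote positive absolute constants. We set $\rho=d/n$ and $\ell=L\log n$. We write $x\lesssim_L y$ if $x\le L^Cy$, and $x\asymp_L y$ if this holds in both directions. The symbol $\tilde O(y)$ denotes a quantity of norm at most $\ell^Cy$, so it hides powers of both $L$ and $\log n$. We use $|\cdot|$ for Euclidean and operator norms.

## 2 Related works

**In-context learning of transformers.** Von Oswald et al. (2023) and Bai et al. (2023) construct transformers that run gradient methods on the prompt. Ahn et al. (2023) and Zhang, Frei and Bartlett (2024) characterize trained one-layer linear attention for regression. Frei and Vardi (2025) treat classification of Gaussian mixtures. Predicting the weight vector, as we do, follows Huang, Wang and Lee (2025) and Zhang and Cao (2026).

**Optimization of transformers.** Gatmiry et al. (2024) prove convergence of end-to-end gradient flow for looped *linear* attention on regression, with one trainable block. Wu, Zhang and Cao (2026) show that looped linear attention with normalization learns the power method.

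On infinitely long Gaussian prompts, softmax attention is affine in the query (Castin et al., 2025). We use this fact in the directions orthogonal to the classifier. The gain from depth comes from the remaining direction, where attention is nonlinear.

The closest training analysis is by Le, Lok, Nitanda and Tan (2026). They show that a two-parameter, one-layer softmax model, started at large resolution, learns to locate a one-dimensional threshold with error $\tilde O(1/n)$. Their proof uses an invariant region and relative gradient errors along a diverging trajectory. Ours has the same outline, but must handle many layers that reuse the same high-dimensional prompt. We know of no earlier end-to-end guarantee for a multi-layer softmax model on this task.

**Algorithms for halfspaces.** Ji and Telgarsky (2021) analyze the implicit bias of NGD. Wang, Min and Wu (2024) accelerate it by rescaling the iterate geometrically. The algorithm found by training below is a form of their idea, and is related to margin-based localization (Balcan, Broder and Zhang, 2007).

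Matsumoto and Mazumdar (2022) prove that binary iterative hard thresholding has error $\tilde O((d/n)^{1-2^{-t}})$ after $t$ steps. Thus fast hand-designed algorithms were known. Our result is that ordinary training of a transformer finds one. The lower bound of order $d/n$ is due to Long (1995).

## 3 Problem setups

**In-context weight prediction.** The model must recover the direction of a halfspace from labeled examples.

**Definition 3.1.** Let $d\ge2$. A prompt is generated by drawing $\theta^*$ uniformly from $\mathbb S^{d-1}$ and, independently, $x_1,\dots,x_n$ i.i.d. from $N(0,I_d)$. We set $y_i=\operatorname{sign}\langle x_i,\theta^*\rangle$ and $z_i=y_ix_i$.

**Looped softmax transformers.** We use the layer of Zhang and Cao (2026), with initial estimate zero:

$$Z_0=\begin{bmatrix}z_1&\cdots&z_n&0\\0&\cdots&0&0\end{bmatrix}\in\mathbb R^{2d\times(n+1)},\qquad Z_{l+1}=Z_l+VZ_l\operatorname{softmax}(Z_l^\top WZ_l+M).$$

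The softmax acts on columns, and the mask $M$ removes the last token from the keys. The estimate $\theta_l$ is the lower half of the last column of $Z_l$. In $d\times d$ blocks, we take

$$V=\begin{bmatrix}0&0\\V_{21}&V_{22}\end{bmatrix},\qquad W=\begin{bmatrix}0&W_{12}\\W_{21}&W_{22}\end{bmatrix}.$$

The three zero blocks are frozen, so the examples are never overwritten or compared with one another. All entries of the other five blocks are trained.

**End-to-end training.** Only the final output is supervised. It is normalized with a small stabilizer $\varepsilon>0$:

$$\mathcal L(V,W)=\mathbb E\,\bigg|\frac{\theta_L}{\sqrt{|\theta_L|^2+\varepsilon^2}}-\theta^*\bigg|^2 .$$

We run gradient descent on $\mathcal L$ with constant learning rate $\eta$, starting from $V=W=0$. We write $\mathcal L_t$ for the loss after $t$ steps. The probability that $\theta_L$ misclassifies a fresh example is at most $\sqrt{\mathcal L}$, and we call $\sqrt{\mathcal L}$ the error.

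## 4 Main results

### 4.1 Overview of theoretical results

Lemma 4.1 reduces training to three scalars. Theorem 4.2 describes their trajectory and the learning curve. Corollaries 4.3 and 4.4 give the resulting statistical rate, with population gradients and with finitely many prompts. Theorem 4.5 gives three lower bounds against which this rate can be compared.

### 4.2 End-to-end training of deep looped transformers

Define

$$m(u)=\frac{\sum_i z_ie^{-\langle u,z_i\rangle}}{\sum_i e^{-\langle u,z_i\rangle}} .$$

This is the negative gradient of the in-context exponential loss, divided by that loss.

**Lemma 4.1.** Throughout training the weights have the *isotropic* form

$$V_{21}=aI,\qquad V_{22}=(\gamma-1)I,\qquad W_{12}=-bI,\qquad W_{21}=W_{22}=0.$$

The scalars $(a,b,\gamma)$ follow gradient descent on $\mathcal L$ from $(0,0,1)$ with step size $\tau=\eta/d$. With $\alpha=ab$, the forward pass is $\theta_l=av_l$, where

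$$v_0=0,\qquad v_{l+1}=\gamma v_l+m(\alpha v_l).\tag{1}$$

The vector $u_l=\alpha v_l$ therefore obeys $u_{l+1}=\gamma u_l+\alpha m(u_l)$. For $\gamma=1$ this is NGD with step size $\alpha$.

**Theorem 4.2.** There are absolute constants $B,L_0,C_0$ such that the following holds. Suppose that $L\ge L_0$, $n\ge d\ell^{C_0}$, $d/n^2\le\eta\le d/n$ and $\varepsilon=B\eta\sqrt L/d$. Put

$$T=\Big\lfloor\frac n\eta\Big(\frac nd\Big)^{1+1/L}\ell^{-C_0}\Big\rfloor .$$

Then, for every $1\le t\le T$:

1. **Invariant region.** We have $\gamma_t\ge1-1/L$, $\ 0\le\alpha_t\le2\gamma_t$ and $|\gamma_t-\alpha_t|\le2\sqrt{\gamma_t}$.
2. **Growth of the rescaling factor.** We have $\gamma_t^{L+1}\asymp_L1+\eta t/n$.
3. **Learning curve.** We have
$$\mathcal L_t\asymp_L\frac dn\Big(1+\frac{\eta t}{n}\Big)^{-\frac{L-1}{L+1}} .$$

**Corollary 4.3.** Under these conditions, $\mathcal L_T=\tilde O((d/n)^{2-1/L})$. In particular, for $L=\lceil\log n\rceil$ the trained transformer has error at most $(d/n)(\log n)^C$.

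**Corollary 4.4.** Suppose instead that the scalars $(a,b,\gamma)$ are trained with step size $\tau$, using gradients averaged over $\lceil\ell^{C_0}\rceil$ fresh prompts per step. Then the conclusions of Theorem 4.2 and Corollary 4.3 hold with probability at least $1-1/n$.

The mechanism can be described informally as follows. Layer $l$ attends at inverse temperature about $\gamma^l$, so it averages the roughly $n\gamma^{-l}$ examples nearest to the decision boundary. Because $\alpha\approx\gamma$, this average cancels most of the error left by the preceding layer. It leaves a new squared angular error of about $\rho\gamma^{-l}$.

The cancellation requires the attention scores to be accurate, which limits $\gamma^L$ to about $n/d$. The last layer has $l=L-1$, and this gives the exponent $2-1/L$.

The proof has three steps.

**Step 1.** We study an explicit variance function $F$ of the two parameters $\lambda=\gamma-\alpha$ and $\alpha$. A correlation inequality shows that raising $\gamma$ and $\alpha$ together decreases $F$, at a rate that grows with the depth (Lemma B.2).

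**Step 2.** We show that $\mathcal L\approx(d-1)F/n$ with small *relative* error, and that the approximation may be differentiated (Proposition B.3). A leave-one-out argument, in the style of Ma et al. (2020), keeps any single example from dominating the softmax.

**Step 3.** We show that gradient descent stays in a parabolic region around $\alpha=\gamma$. In that region the potential $\gamma+\log(a+b)$ increases at a known speed.

### 4.3 The trained transformer is near-optimal, and NGD is not

Call isotropic weights *stable* if $\gamma\ge1/2$ and $|\gamma-\alpha|\le\gamma$. This class contains the training trajectory, and NGD with every step size in $[0,2]$.

**Theorem 4.5.**

1. **All estimators.** If $n\ge d$, every estimator satisfies $\mathbb E|\hat\theta-\theta^*|^2\ge c(d/n)^2$.
2. **Fixed depth.** Fix $d,L\ge2$. As $n\to\infty$, the infimum of $\mathcal L$ over all stable isotropic weights and all $\varepsilon>0$ is at least $n^{-(2-1/L)-o(1)}$.
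3. **NGD.** Under the conditions of Theorem 4.2, all isotropic weights with $\gamma=1$ and $0\le\alpha\le1$ satisfy $\mathcal L\ge cd/(n\sqrt L)$. If also $1\le a\le n$, they are not stationary points of $\mathcal L$, whether or not the frozen blocks are released.

Part 1 is the classical bound, included for completeness. It shows that at logarithmic depth, training minimizes the loss globally up to logarithmic factors. Part 2 shows that at each fixed depth $L\ge L_0$, training finds the best exponent in the stable class. Part 3 shows that, at both of these depths, the trained model improves on NGD by a power of $n/d$.

## 5 Conclusions and limitations

End-to-end gradient descent turns a deep looped softmax transformer into a near-optimal in-context classifier. Depth improves the exponent of the statistical rate, and training finds the geometric sharpening that achieves this exponent.

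There are several limitations. Three weight blocks are frozen and the initial estimate is zero, so we do not settle the dynamics of the fully unrestricted model. The features are standard Gaussian and the labels are noiseless. The relation $\alpha\approx\gamma$ is tuned to this distribution, and we claim no out-of-distribution guarantee. The stabilizer is tied to the learning rate, the constant $L_0$ is not optimized, and the trajectory is controlled only up to time $T$. Finally, the fixed-depth lower bound does not cover untied layers or general weight matrices.

## Appendix A. Proof of Lemma 4.1

By induction, the upper half of $Z_l$ equals that of $Z_0$, and every column has lower half $\theta_l$. Indeed, with $z_{n+1}=0$, the score of key $i$ for query $j$ is

$$z_i^\top W_{12}\theta_l+\theta_l^\top(W_{21}z_j+W_{22}\theta_l).$$

The second term does not depend on $i$. Hence all columns receive the update

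$$\theta_{l+1}=(I+V_{22})\theta_l+V_{21}\,m(-W_{12}\theta_l).$$

In particular, $W_{21}$ and $W_{22}$ have zero gradient.

Derivatives of the loss on one prompt are bounded, locally uniformly in the weights, by a polynomial in $\max_i|z_i|$. So we may differentiate under the expectation.

The loss is invariant under conjugating all blocks by the same orthogonal matrix. At isotropic weights, each block of the gradient therefore commutes with every orthogonal matrix, and is a multiple of $I$. Taking traces gives the scalar step size $\eta/d$. Equation (1) follows by substitution. ∎

## Appendix B. Proof of Theorem 4.2

By rotation invariance, take $\theta^*=e_1$. Then $z_i=(s_i,g_i)$, where $s_i$ is half-normal and $g_i\sim N(0,I_{d-1})$ is independent of $s_i$. Let

$$h(r)=\frac{e^{-r^2/2}}{\int_r^\infty e^{-x^2/2}dx},\qquad \mu(r)=h(r)-r,\qquad h_0=h(0)=\sqrt{2/\pi}.$$

The properties of these functions that we use are collected in Lemma D.1.

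Put $\lambda=\gamma-\alpha$. Unless stated otherwise, **partial derivatives are taken in the coordinates $(\lambda,\alpha,a)$**. The absolute constants $c_1,\delta,B,L_0,C_0$ are chosen in this order. Exponents hidden by $\lesssim_L$ and $\tilde O$ may depend on $\delta$ and $B$, but not on $C_0$.

### B.1 The variance function

Define deterministic sequences by

$$S_0=0,\qquad r_l=\alpha S_l,\qquad S_{l+1}=\gamma S_l+\mu(r_l)=\lambda S_l+h(r_l).$$

In this subsection, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the half-normal law. Set

$$k_r(s)=h(r)e^{-rs},\qquad \Psi=\sum_{l=0}^{L-1}\lambda^{L-1-l}k_{r_l},\qquad F=\frac{\|\Psi\|^2}{h_0^2S_L^2},\qquad f=\log F .$$

Note that $\Psi(0)=S_L$. For a small constant $\delta\le1/10$, let $\omega=L^{6/(\delta L)}$, and take $L_0$ large enough that $\omega\le5/4$. Define

$$\Omega=\big\{(\lambda,\alpha):\ \gamma\ge1-1/L,\ \ \alpha\ge0,\ \ -\delta\le\lambda/\sqrt\gamma\le\omega\big\}.$$

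On $\Omega$ we have $0\le\alpha\le2\gamma$. Hence, for $r\ge0$,

$$\gamma/5\le\gamma+\alpha\mu'(r)\le\gamma.\tag{2}$$

Let $\beta_l=\partial_\lambda\log S_l$ and $\sigma_l=\partial_\alpha\log S_l$ for $l\ge1$, and put $\beta_0=\sigma_0=0$. Estimates at $\alpha=0$ are understood by continuity.

**Lemma B.1.** On $\Omega$, the sequence $r_l$ is nondecreasing. For $1\le l\le L$,

$$h_0\gamma^{l-1}\le S_l\le3L\gamma^{l-1},\qquad \gamma^l\lesssim_L1+r_l\le CL\gamma^l,$$

$$0\le\sigma_l\le\beta_l\le(l-1)/\gamma,\qquad \beta_l-\sigma_l\le1/\alpha .$$

Moreover, $\sigma_{L-1}\le\frac32\sigma_L$, and $\sigma_L\ge8c_1L/\gamma$ for a constant $c_1>0$ independent of $\delta$.

*Proof.* The map $r\mapsto\gamma r+\alpha\mu(r)$ sends $r_l$ to $r_{l+1}$ and is increasing by (2). Since $r_1\ge r_0$, the sequence is nondecreasing. We have $S_l=\sum_{k<l}\gamma^{l-1-k}\mu(r_k)$, and $\gamma^j\ge1/3$ for $j\le L$. This gives the bounds on $S_l$, the upper bound on $r_l$, and

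$$\gamma S_l\ge l\mu(r_l)/3.\tag{3}$$

If $\alpha\ge\gamma/L$, then $r_l\ge h_0\gamma^l/L$. Otherwise $\gamma(1-1/L)\le\lambda\le\omega\sqrt\gamma$, so

$$\gamma\le2\quad\text{and}\quad\gamma^L\lesssim_L1\qquad\text{when }\alpha<\gamma/L.\tag{4}$$

In both cases $1+r_l\gtrsim_L\gamma^l$.

Put $q_l=(\gamma+\alpha\mu'(r_l))S_l/S_{l+1}\in(0,1]$. Differentiating the recursion gives $\beta_1=\sigma_1=0$ and

$$\beta_{l+1}=q_l\beta_l+\frac{S_l}{S_{l+1}},\qquad \sigma_{l+1}=q_l\sigma_l+h'(r_l)\frac{S_l}{S_{l+1}} .$$

Thus $0\le\sigma_l\le\beta_l\le(l-1)/\gamma$. By (3) and $-r\mu'\le\mu$,

$$1-q_l=\frac{\mu(r_l)-r_l\mu'(r_l)}{S_{l+1}}\le\frac6l .$$

Since $1-h'=-\mu'$, this identity also gives

$$\beta_{l+1}-\sigma_{l+1}\le q_l(\beta_l-\sigma_l)+(1-q_l)/\alpha,$$

and so $\beta_l-\sigma_l\le1/\alpha$.

For $l\ge L/2$ we have $q_l\ge1-12/L$, $\ S_l/S_{l+1}\ge1/(2\gamma)$ and $h'\ge2/\pi$. The recursion for $\sigma_l$ now gives the last two claims. ∎

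**Lemma B.2.** The following hold on $\Omega$.

(a) $F\ge c/h(r_{L-1})$ and $F\asymp_L\gamma^{1-L}$. Also $|f_\lambda|\lesssim_L\gamma^{-1/2}$.

(b) $-CL/\gamma\le f_\alpha\le-2c_1L/\gamma$.

(c) If $\lambda/\sqrt\gamma\ge\sqrt\omega$, then $f_\lambda\ge\gamma^{-1/2}-5\delta L/\gamma$.

(d) If $\lambda/\sqrt\gamma\le-\delta/2$, then $f_\lambda-f_\alpha\le C/\gamma-c\delta/\sqrt\gamma$.

(e) If $\gamma\le1$ and $\alpha>0$, then $f_\lambda-f_\alpha\le C/\alpha^2$.

(f) There is a constant $C_1$ such that, if $\alpha\le L^{-C_1}$, then $\gamma\le2$ and $|f_\lambda|\le C$.

*Proof.* Put $\dot k_r=r\partial_rk_r=r(\mu(r)-s)k_r$. Lemma D.1 gives

$$\langle k_r,k_{r'}\rangle=\frac{h_0h(r)h(r')}{h(r+r')}\le h_0\min\{h(r),h(r')\},\qquad \|k_r\|^2\ge\frac{h_0h(r)}2,\qquad \|\dot k_r\|\le C\|k_r\|,\tag{5}$$

and

$$0\le\frac{\langle\dot k_r,k_{r'}\rangle}{\langle k_r,k_{r'}\rangle}=r\big(\mu(r)-\mu(r+r')\big)\le r\mu(r)\frac{r'}{r+r'}\le1.\tag{6}$$

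Here and below $0/0$ is read as $1/2$. Write $k^{(j)}=k_{r_{L-1-j}}$.

For $\lambda\ge0$, we use the probability weights

$$w_l=\frac{\lambda^{L-1-l}h(r_l)}{S_L},\qquad \pi_{lk}=\frac{w_lw_k}{h_0F\,h(r_l+r_k)} .$$

For $\lambda<0$ we have $\alpha>\gamma$, and so $h(r_{l+1})\ge r_{l+1}\ge\gamma h(r_l)$. By (5),

$$|\lambda|^j\|k^{(j)}\|\le\sqrt2\,\delta^j\|k^{(0)}\|,\qquad \|\Psi-k^{(0)}\|\le2\delta\|k^{(0)}\|.\tag{7}$$

For a sequence $x=(x_l)$, define

$$\mathcal K(x)=\frac{\langle\sum_l\lambda^{L-1-l}x_l\dot k_{r_l},\Psi\rangle}{\|\Psi\|^2},\qquad J=\frac{\langle\sum_{j\ge1}j\lambda^{j-1}k^{(j)},\Psi\rangle}{\|\Psi\|^2}.$$

By (5)–(7), $|\mathcal K(x)|\le C\max_l|x_l|$. If $\lambda\ge0$ and $x\ge0$, then $\mathcal K(x)\ge0$. Differentiation gives

$$f_\lambda=2J+2\mathcal K(\beta)-2\beta_L,\qquad f_\alpha=2\mathcal K(\sigma+1/\alpha)-2\sigma_L.\tag{8}$$

Since $0\le\beta_l-\sigma_l\le1/\alpha$, it follows that

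$$f_\lambda-f_\alpha\le2J+C/\alpha.\tag{9}$$

**(a)** If $\lambda\ge0$, then

$$F=\sum_{l,k}\frac{w_lw_k}{h_0h(r_l+r_k)}\ge \frac{c}{h(r_{L-1})}.$$

If $\lambda<0$, the same bound follows from (7) and $S_L\le h(r_{L-1})$. By Lemma B.1, $\|\Psi\|\gtrsim_L\gamma^{(L-1)/2}$.

Conversely, $|\lambda|^j\lesssim_L\gamma^{j/2}$ and $\|k_{r_l}\|\lesssim_L\gamma^{l/2}$. The triangle inequality gives $\|\Psi\|\lesssim_L\gamma^{(L-1)/2}$ and $|J|\lesssim_L\gamma^{-1/2}$. Together with (8), this proves (a).

**(b)** First let $\lambda\ge0$. Put $X_l=\partial_\alpha\log h(r_l)=r_l\mu(r_l)(\sigma_l+1/\alpha)$. Since $S_{l+1}=\lambda S_l+h(r_l)$, the number $\sigma_{l+1}$ is a convex combination of $\sigma_l$ and $X_l$. In particular, $\sigma_L=\sum_lw_lX_l$.

We claim that $X_l$ is nondecreasing. We have $X_0=\sigma_1=0\le X_1$. If $\sigma_l\le X_l$, then $\sigma_l\le\sigma_{l+1}\le X_l$. Since $r\mu(r)$ increases, this gives $X_{l+1}\ge X_l\ge\sigma_{l+1}$, and the claim follows by induction.

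By (6) and the symmetry of $\pi$,

$$0\le2\mathcal K(\sigma+1/\alpha)\le\sum_{l,k}\pi_{lk}\Big(X_l\frac{r_k}{r_l+r_k}+X_k\frac{r_l}{r_l+r_k}\Big)\le\sum_{l,k}\pi_{lk}X_l\le\sum_lw_lX_l=\sigma_L .$$

The third inequality uses $(X_l-X_k)(r_l-r_k)\ge0$. The fourth is Chebyshev's association inequality: the density of the marginal of $\pi$ with respect to $w$ is nonincreasing in $l$, while $X_l$ is nondecreasing. Thus $-2\sigma_L\le f_\alpha\le-\sigma_L$.

Now let $\lambda<0$. Then $\sigma_l+1/\alpha\le L/\gamma$, so $|f_\alpha|\le CL/\gamma$. By (7), and by (6) with $r=r'$,

$$f_\alpha\le\sigma_{L-1}+\frac1\gamma+\frac{C\delta L}\gamma-2\sigma_L\le-\frac{2c_1L}\gamma$$

for small $\delta$ and large $L$.

**(c)** Here $\lambda>0$, and $\|\Psi\|\ge h_0\lambda^{L-1}$. By Cauchy–Schwarz, the $\pi$-mass of $\{l\ge\delta L\}$ is at most

$$h_0^{-1}\sum_{l\ge\delta L}\lambda^{-l}\|k_{r_l}\|\le CL^{3/2}\omega^{-\delta L/2}=CL^{-3/2}\le\delta .$$

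Hence $J=\mathbb E_\pi[L-1-l]/\lambda\ge(L-1-2\delta L)/\lambda$. Using (8) and $\lambda\le\min\{\gamma,2\sqrt\gamma\}$, we get

$$f_\lambda\ge\frac2\lambda+\frac{2(L-2-2\delta L)}\gamma-\frac{2(L-1)}\gamma\ge\frac1{\sqrt\gamma}-\frac{5\delta L}\gamma .$$

**(d)** For $\lambda<0$, expand

$$J\|\Psi\|^2=\sum_{i\ge0,\,j\ge1}j\lambda^{i+j-1}\langle k^{(i)},k^{(j)}\rangle .$$

By (5) and $h(r_{L-1-j})\le\gamma^{-j}h(r_{L-1})$, the off-diagonal terms contribute at most

$$\frac{h_0h(r_{L-1})}\gamma\sum_{0\le i<j}(i+j)\,\delta^{i+j-1}\gamma^{-(j-i-1)/2}\le\frac{Ch(r_{L-1})}\gamma .$$

All diagonal terms are negative. Since $\|\Psi\|^2$ is comparable to $h(r_{L-1})$, we obtain $J\le C/\gamma$ for every $\lambda<0$.

Moreover, $h(r_{L-1})\le h_0+r_{L-1}\le(1+\alpha)h(r_{L-2})\le4\gamma h(r_{L-2})$. So if $\lambda\le-\delta\sqrt\gamma/2$, the term $i=j=1$ is at most $-c\delta h(r_{L-1})/\sqrt\gamma$. Now apply (9).

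**(e)** If $\lambda\ge0$, then $\lambda\le1-\alpha$, $\ \|\Psi\|\ge\|k^{(0)}\|$ and $\|k^{(j)}\|\le\sqrt2\|k^{(0)}\|$. Therefore $J\le\sqrt2/\alpha^2$. If $\lambda<0$, then $J\le C$. Apply (9).

**(f)** By (4), a large $C_1$ ensures that $\gamma\le2$, $\ \lambda\ge1/2$ and $r_{L-1}\le1/L$. Then $\pi_{lk}=w_lw_k(1+O(1/L))$, so $J=\mathbb E_w[L-1-l]/\lambda+O(1)$. Also

$$\beta_L=\mathbb E_w\big[(L-1-l)/\lambda+r_l\mu(r_l)\beta_l\big]=J+O(1),$$

and $\mathcal K(\beta)=O(1)$ by (6). Apply (8). ∎

### B.2 The loss and its gradient on finite prompts

Put $R=(d-1)F/n$ and $\zeta=(\rho\gamma^L)^{1/2}$. On $\Omega$ we have $R\asymp_L\rho\gamma^{1-L}$.

**Proposition B.3.** Let $(\lambda,\alpha)\in\Omega$ and $1\le a\le n$, and let $\varepsilon$ be as in Theorem 4.2. If $\zeta\le\ell^{-C}$ for a sufficiently large $C$, then

$$\mathcal L=R\,(1+\tilde O(\zeta)),\qquad a\,\partial_a\mathcal L=\tilde O(R\gamma^{1-L}/n),$$

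$$\partial_\lambda\mathcal L=R\,\big(f_\lambda+\tilde O(\zeta/\sqrt\gamma)\big),\qquad \partial_\alpha\mathcal L=R\,\big(f_\alpha+\tilde O(\zeta/\gamma)\big).$$

*Proof.* **Truncation.** Fix a smooth, compactly supported function $\chi$ with $\chi(x)=e^{-x}$ on $[-1,1]$. For $u=(r,p)\in\mathbb R\times\mathbb R^{d-1}$, define

$$\Delta(r,p)=\frac{e^{-|p|^2/2}}{nh_0}\sum_ik_r(s_i)\chi(\langle p,g_i\rangle)-1,\qquad G=\log(1+\Delta),$$

$$\xi(r)=-\nabla_p\Delta(r,0)=\frac1{nh_0}\sum_ik_r(s_i)g_i .$$

Whenever $\max_i|\langle p,g_i\rangle|<1$, we have the exact identity

$$m(r,p)=(\mu(r),-p)-\nabla G(r,p).\tag{10}$$

Work on the event of Lemma D.2, with a large absolute constant $K$. Suppose that $r\ge0$, $\ |p|\le1/\log n$ and $\rho(1+r)\le\ell^{-C}$. The chain rule then gives, for $i,j\le2$,

$$\partial_r^i\nabla_p^jG=\tilde O\big(\sqrt\rho\,(1+r)^{1/2-i}\big),\qquad \partial_r^i\nabla_p^j(G-\Delta)=\tilde O\big(\rho(1+r)^{1-i}\big).\tag{11}$$

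The first bound also holds for the $i$-th derivative of $\xi$.

For $v=(S,P)$, introduce the maps

$$\bar\Phi(v)=\big(\lambda S+h(\alpha S),\ \lambda P+\xi(\alpha S)\big),\qquad \Phi(v)=\bar\Phi(v)+E(\alpha v),$$

where $E(r,p)=-\nabla G(r,p)-(0,\xi(r))$. Wherever (10) applies, $\Phi$ is the layer (1). Starting from zero, denote the iterates of $\Phi$ by $\hat v_l=(\hat S_l,\hat P_l)$ and those of $\bar\Phi$ by $\bar v_l=(S_l,P_l)$. Since $P_L=(nh_0)^{-1}\sum_i\Psi(s_i)g_i$, we have

$$\mathbb E|P_L|^2/S_L^2=R.\tag{12}$$

**Stability across layers.** At layer $l$, use the norm

$$|(S,P)|_l=\frac{|S|}{\gamma^{l-1}}+\frac{|P|}{\sqrt\rho\,\gamma^{(l-1)/2}} .$$

Maps from layer $l$ to layer $l+1$ are measured in these norms. Since $|\lambda|^j\lesssim_L\gamma^{j/2}$, we have $|\bar v_l|_l=\tilde O(1)$.

Let $\mathcal T_l$ be the ball of radius $1/4$ about $\bar v_l$, and let $\mathcal T_0=\{0\}$. For $l<L$ and $v\in\mathcal T_l$, the point $(r,p)=\alpha v$ satisfies

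$$r\ge0,\qquad 1+r\asymp_L\gamma^l,\qquad |p|=\tilde O\big(\sqrt\rho\,\gamma^{(l+1)/2}\big)=\tilde O(\zeta).$$

Thus (11) applies. Expanding in $p$ gives, for $i=0,1$,

$$\partial_r^i\big(\nabla_pG(r,p)+\xi(r)\big)=\tilde O\big(\zeta\sqrt\rho\,\gamma^{l(1/2-i)}\big).$$

Consequently $|E(\alpha v)|_{l+1}=\tilde O(\zeta)$. In the scaled coordinates, the four blocks of $\gamma\nabla E(\alpha v)$ are bounded by

$$\begin{pmatrix}\tilde O(\sqrt\rho\,\gamma^{-3l/2})&\tilde O(\rho\,\gamma^{1/2-l})\\ \tilde O(\zeta)&\tilde O(\sqrt\rho\,\gamma^{(l+1)/2})\end{pmatrix}=\tilde O(\zeta).\tag{13}$$

In the same coordinates, by (2),

$$\nabla\bar\Phi(v)=\begin{pmatrix}x&0\\ \tilde O(1)&(\lambda/\sqrt\gamma)I\end{pmatrix},\qquad 0\le x\le1 .$$

Any product of at most $L$ such triangular matrices has norm at most some $N=\tilde O(1)$, because $\omega^L\lesssim_L1$. If each factor is perturbed by $\tilde O(\zeta)$, expanding the product gives the bound $N(1+N\tilde O(\zeta))^L\le2N$. This proves the following stability property.

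> **(S)** Suppose that $e_0=0$ and $e_{l+1}=A_le_l+d_l$, where $A_l$ is an average of Jacobians of $\Phi$ or $\bar\Phi$ over $\mathcal T_l$. Then $|e_l|_l=\tilde O(\max_{k<l}|d_k|_{k+1})$.

Apply (S) inductively to $\hat v_l-\bar v_l$. It gives

$$|\hat v_l-\bar v_l|_l=\tilde O(\zeta),\tag{14}$$

and in particular $\hat v_l\in\mathcal T_l$.

Let $\partial$ denote either $\sqrt\gamma\,\partial_\lambda$ or $\gamma\,\partial_\alpha$. At fixed $v$, the derivative $\partial\bar\Phi(v)$ equals $\sqrt\gamma\,v$ or $\gamma S\,(h'(\alpha S),\xi'(\alpha S))$, respectively. By (11) and $|h''(r)|\le C/(1+r)$, both $\partial\bar\Phi$ and $\nabla\bar\Phi$ are bounded and Lipschitz on $\mathcal T_l$, with constants $\tilde O(1)$. So (S) gives $|\partial\bar v_l|_l=\tilde O(1)$.

The difference $\partial\hat v_l-\partial\bar v_l$ obeys the recursion in (S), with $A_l=\nabla\Phi(\hat v_l)$ and

$$d_l=\big[\nabla\Phi(\hat v_l)-\nabla\bar\Phi(\bar v_l)\big]\partial\bar v_l+(\partial\Phi)(\hat v_l)-(\partial\bar\Phi)(\bar v_l).$$

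By (13) and (14), this forcing term is $\tilde O(\zeta)$. Therefore

$$|\partial\hat v_l-\partial\bar v_l|_l=\tilde O(\zeta).\tag{15}$$

**Removing the truncation.** Fix $i$ and replace $g_i$ by zero. Mark the resulting objects with the superscript $[i]$. Only one summand of $\Delta$ changes. Hence, at $(r,p)=\alpha v$ with $v\in\mathcal T_l$,

$$\partial_r(G-G^{[i]})=\tilde O(1/n),\qquad \nabla_p(G-G^{[i]})=\tilde O(\gamma^l\sqrt d/n).$$

It follows that $|\Phi(v)-\Phi^{[i]}(v)|_{l+1}=\tilde O(\zeta/\sqrt d)$. By induction and (S), the modified iterates stay in $\mathcal T_l$ and satisfy $|\hat v_l-\hat v_l^{[i]}|_l=\tilde O(\zeta/\sqrt d)$.

For $l<L$, put $\hat p_l=\alpha\hat P_l$. Then $|\hat p_l-\hat p_l^{[i]}|=\tilde O(\zeta^2/\sqrt d)$. The vector $\hat p_l^{[i]}$ is independent of $g_i$; we set it to zero if its recursion is undefined. So $|\langle\hat p_l^{[i]},g_i\rangle|\le\ell|\hat p_l^{[i]}|$, except with probability $2e^{-\ell^2/2}$. After a union bound over $i$ and $l$,

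$$|\langle\hat p_l,g_i\rangle|\le\ell\,|\hat p_l^{[i]}|+|g_i|\,|\hat p_l-\hat p_l^{[i]}|=\tilde O(\zeta)<1 .$$

Thus $\hat v_l=v_l$ on an event $\mathcal E$ of probability at least $1-2n^{-KL}$. Since the inequalities are strict, the parameter derivatives agree as well.

**Taking expectations.** Put $U=|\hat P_L|^2/\hat S_L^2$ and $\bar U=|P_L|^2/S_L^2$. On $\mathcal E$, both $\bar U$ and $\partial\bar U$ are $\tilde O(R)$. By (14) and (15), both $U-\bar U$ and $\partial U-\partial\bar U$ are $\tilde O(\zeta R)$.

On $\mathcal E$, the loss on the prompt is

$$\mathcal D=(1-\varrho)^2+2\varrho\big(1-(1+U)^{-1/2}\big),\qquad \varrho=\Big(1+\frac{\varepsilon^2}{a^2|v_L|^2}\Big)^{-1/2}.$$

Since $\varepsilon=\tilde O(1/n)$, each of $1-\varrho$, $\ \partial\varrho$ and $a\partial_a\varrho$ is $\tilde O(n^{-2}\gamma^{2-2L})$. Hence, on $\mathcal E$,

$$\mathcal D=\bar U+\tilde O(\zeta R),\qquad \partial\mathcal D=\partial\bar U+\tilde O(\zeta R),\qquad a\partial_a\mathcal D=\tilde O(R\gamma^{1-L}/n).\tag{16}$$

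For an arbitrary prompt, put $Z=1+\max_i|z_i|$. Then $|m|\le Z$ and $|\nabla m|\le Z^2$. The loss is $C/\varepsilon$-Lipschitz in $\theta_L$, with $\varepsilon\ge n^{-2}$. Therefore $\mathcal D$, $\bar U$ and their derivatives above are bounded by $(nZ)^{CL}$, whose second moment is at most $n^{C'L}$.

For large $K$, Cauchy–Schwarz shows that $\mathcal E^c$ contributes at most $n^{-10}$ to each expectation. Now take expectations in (16), and use (12) and its derivatives. ∎

### B.3 The training trajectory

**The first step.** At $(a,b,\gamma)=(0,0,1)$, the derivatives in $b$ and $\gamma$ vanish. There $v_L=\frac Ln\sum_iz_i$, so the derivative in $a$ is $-2Lh_0/\varepsilon$. The first step therefore gives

$$b_1=0,\qquad\gamma_1=1,\qquad a_1=2h_0\sqrt L/B\in\big[\sqrt L/B,\ 2\sqrt L/B\big].$$

In particular, $(\lambda_1,\alpha_1)=(1,0)\in\Omega$.

**The induction.** Define

$$H=a^2+b^2,\qquad \Pi=a^2-b^2,\qquad Q=\gamma+\log\frac{a+b}{a_1}.$$

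Note that $Q_1=1$. We prove by induction that, at each time $1\le t\le T$:

- $(\lambda,\alpha)\in\Omega$ and $a\ge1$;
- $|\Pi-a_1^2|\le1/L$;
- every step since time $1$ has increased $Q^{L+1}$ by an amount $\asymp_L\tau\rho$.

Assume these statements up to time $t$. Since $\Pi\le H\le\Pi+2\alpha$, we have

$$H\le a_1^2+1+4\gamma,\qquad a_1^2-1/L\le(a+b)^2\le a_1^2+1/L+4\alpha.\tag{17}$$

Hence $|Q-\gamma|\le CB^2\gamma/L$. As $\tau\rho=\eta/n$, it follows that

$$\gamma_t^{L+1}\asymp_LQ_t^{L+1}\asymp_L1+\eta t/n.\tag{18}$$

For $t\le T$, this gives $\zeta^2\lesssim_L\ell^{-C_0/2}$. Also $a\le n$ by (17). So Proposition B.3 applies when $C_0$ is large.

Put $\hat f_\lambda=\partial_\lambda\mathcal L/R$ and $\hat f_\alpha=\partial_\alpha\mathcal L/R$. For any prescribed constant $c'>0$, a large $C_0$ ensures

$$|\hat f_\lambda-f_\lambda|\le\frac{c'}{\sqrt\gamma},\qquad |\hat f_\alpha-f_\alpha|\le\frac{c'}\gamma,\qquad a\partial_a\mathcal L=\tilde O(R\gamma^{1-L}/n).\tag{19}$$

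In particular, $\hat f_\alpha\le-c_1L/\gamma$.

Let $\kappa=\tau R$ and $D=\hat f_\lambda-\hat f_\alpha$. By the chain rule, the next iterate is

$$\gamma^+=\gamma-\kappa\hat f_\lambda,\qquad a^+=a+\kappa bD-\tau\partial_a\mathcal L,\qquad b^+=b+\kappa aD .$$

We have $|\hat f_\lambda|+|D|\lesssim_L\gamma^{-1/2}$, $\ H\lesssim_L\gamma$ and $\kappa\lesssim_L\gamma^{1-L}/n$. Expanding gives the following identities, each with a remainder $\tilde O(\kappa/(n\gamma^2))$:

$$Q^+-Q\simeq-\kappa\hat f_\alpha,\qquad \Pi^+-\Pi\simeq0,\qquad \alpha^+-\alpha\simeq\kappa HD,\tag{20}$$

$$\sqrt\gamma\Big(\frac{\lambda^+}{\sqrt{\gamma^+}}-\frac\lambda{\sqrt\gamma}\Big)\simeq-\kappa\big(\vartheta\hat f_\lambda+HD\big),\qquad \vartheta=1-\frac\lambda{2\gamma}\in\Big[\frac12,\frac32\Big].\tag{21}$$

By Lemma B.2(b), $Q^+-Q\asymp_L\kappa/\gamma\asymp_L\tau\rho\gamma^{-L}$. This increment is less than $1/L$. So $Q^{L+1}$ increases by an amount $\asymp_L\tau\rho$, with constants independent of $t$.

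By (20), each step changes $\Pi$ by $\tilde O((Q^+-Q)/n)$. The total change is therefore $\tilde O(Q^+/n)$. Since $\gamma^L\le n$, this is $\tilde O(n^{-1/2})\le1/L$. Then $(a^+)^2\ge\Pi^+\ge1$, and $a$ cannot change sign because $|a^+-a|\le a/2$.

**Invariance of $\Omega$.** One step changes each of $\gamma$, $\alpha$ and $\lambda/\sqrt\gamma$ by $\tilde O(1/n)$. It therefore suffices to show that the step points inward on a strip of width at least $L^{-C}$ along each boundary.

1. *The strip $\lambda/\sqrt\gamma\ge\sqrt\omega$.* Lemma B.2(c) and (19) give $\hat f_\lambda\ge-5\delta L/\gamma$. Hence $D\ge(c_1-5\delta)L/\gamma$. For $\delta\le c_1/20$, we get $\vartheta\hat f_\lambda+HD\ge c_1L/(4\gamma)$. By (21), $\lambda/\sqrt\gamma$ decreases.

2. *The strip $\lambda/\sqrt\gamma\le-\delta/2$.* For small $c'$, Lemma B.2(d) gives $D\le C/\gamma-c\delta/(2\sqrt\gamma)$. So $\hat f_\lambda=D+\hat f_\alpha\le-c_1L/(2\gamma)$. If $D>0$, then $\gamma\le C/\delta^2$, and (17) gives
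$$HD\le\frac C\gamma\Big(\frac L{B^2}+\frac1{\delta^2}\Big)\le\frac{c_1L}{8\gamma}$$
for large $B$ and $L_0$. Whatever the sign of $D$, we obtain $\vartheta\hat f_\lambda+HD\le-c_1L/(8\gamma)$. So $\lambda/\sqrt\gamma$ increases.

3. *The strip $\gamma\le1-1/(2L)$.* Since $Q\ge1$, we have $(a+b)^2\ge a_1^2(1+1/L)$. By (17), $\alpha\ge1/(8B^2)$. Lemma B.2(b) and (e) give $\hat f_\lambda\le-c_1L+CB^4+1<0$. So $\gamma$ increases.

4. *The strip $\alpha\le L^{-C_1}$.* Lemma B.2(f) gives $D\ge c_1L/2-C\ge1$. By (20), $\alpha$ increases.

This completes the induction. Part 1 of Theorem 4.2 follows from the definition of $\Omega$, and part 2 is (18). Part 3 follows from (18) and $\mathcal L\asymp_L\rho\gamma^{1-L}$. ∎

### B.4 Proofs of Corollaries 4.3 and 4.4

Corollary 4.3 follows by putting $t=T$. For $L=\lceil\log n\rceil$, note that $(n/d)^{1/L}\le e$.

For Corollary 4.4, the first step replaces $h_0$ by an average of at least $n$ half-normal variables. This average lies in $[1/2,1]$, except with probability $2e^{-cn}$. So $a_1$ lies in the same interval as before.

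At each later step, condition on the current weights. By (16), the variables $\mathbf 1_{\mathcal E}\,\partial\mathcal D$ are bounded by $\tilde O(R)$, and their means are $\partial R+\tilde O(\zeta R)$. By Hoeffding's inequality, their batch averages deviate by $\tilde O(R\ell^{-C_0/2})$, except with probability $n^{-10}$. The bound on $a\partial_a\mathcal D$ holds on each prompt in $\mathcal E$.

There are at most $n^5$ steps and $n^6$ prompts. A union bound gives (19) for the batch gradients at every step. Section B.3 used no other property of the gradients. ∎

## Appendix C. Proof of Theorem 4.5

**Part 1.** Condition on the features and on any internal randomness of the estimator. Almost surely, the label vector takes at most $2(en/(d-1))^{d-1}$ values (Cover, 1965), and so does $\hat\theta$. A ball of radius $t$ meets the sphere in measure at most $(Ct)^{d-1}$. For $t=cd/n$, the probability that $|\hat\theta-\theta^*|\le t$ is therefore at most $1/2$. ∎

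For the other two parts, write $v_l=(\hat S_l,\hat P_l)$ for the true iterates (1). The normalized output lies on the line spanned by $v_L$. Hence, for all $a$ and $\varepsilon$,

$$\mathcal L\ge\mathbb E\big[|\hat P_L|^2/|v_L|^2\big].\tag{22}$$

**Part 2.** Constants may now depend on $d$ and $L$. Take any sequence of stable weights indexed by $n$, and put $\Lambda=\max\{|\lambda|,\sqrt\gamma\}$. After passing to a subsequence, we may assume that

$$\frac{\log\gamma}{\log n}\to x\in[0,\infty],\qquad \frac{\log\Lambda}{\log n}\to y\in[x/2,x].$$

We work on the event of Lemma D.2, with $K$ large. There $|m|\le n^{o(1)}$. By (1), for $1\le l<L$,

$$|v_L|\le n^{o(1)}\gamma^{L-1},\qquad |\hat P_L|\ge\gamma^{L-l}\big(|\hat P_l|-n^{o(1)}/\gamma\big).\tag{23}$$

Suppose first that $x>1/2$. The vector $\hat P_1=\frac1n\sum_ig_i$ has norm at least $n^{-1/2}$ with constant probability. So (22) and (23) give $\mathcal L\ge n^{-1-o(1)}$, which suffices.

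Now suppose that $x\le1/2$. Let $l$ be the least index in $\{2,\dots,L\}$ with $x+(l-1)y>1/2$, or let $l=L$ if there is none. Then $lx/2\le x+(l-2)y\le1/2$, and hence

$$(l-1)x\le1-1/L.\tag{24}$$

Stability gives (2), and $S_k$ is comparable to $\gamma^{k-1}$. Put $\nu_k=\gamma^{k/2}/\sqrt n$, $\ \xi_k=\xi(r_k)$ and $\hat p_k=\alpha\hat P_k$. For $k<l$, (24) makes $\nu_k$ polynomially small.

Suppose that $\hat p_0,\dots,\hat p_k$ are polynomially small. Since $d$ is fixed, (10) then applies at these layers. By (2) and (11), inductively $|\hat S_k-S_k|\le n^{-1/2+o(1)}S_k$. Another use of (11) gives

$$|\hat P_{k+1}-\lambda\hat P_k-\xi_k|\le n^{o(1)}\nu_k(|\hat p_k|+\nu_k),\qquad |\xi_k|\le n^{o(1)}\nu_k.\tag{25}$$

*Case 1: $x=0$.* Here $l=L$, and induction with (25) gives $|\hat P_L-P_L|\le n^{-1+o(1)}$.

The function $\psi(s)=\Psi(s/(1+r_{L-1}))$ solves a linear differential equation of order $L$ with characteristic roots in $[-1,0]$. Compactness of the set of roots and unit initial vectors gives $\psi(0)^2\le C\int_0^1\psi^2$. Thus

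$$S_L^2=\Psi(0)^2\le C(1+r_{L-1})\|\Psi\|^2 .$$

By (12), $\mathbb E|P_L|^2\ge n^{-1-o(1)}$. The exceptional event contributes negligibly, by Cauchy–Schwarz. So $\mathcal L\ge n^{-1-o(1)}$.

In the remaining cases we show that, for every sufficiently small fixed $\iota>0$,

$$\mathbb P\big(|\hat P_l|\ge\tfrac14n^{-1/2-\iota}\Lambda^{l-1}\big)\ge cn^{-\iota dL}.\tag{26}$$

*Case 2: $y>x/2$.* Take $\iota<y-x/2$. Since $\xi_0\sim N(0,I/n)$, the event $n^{-\iota}/2\le\sqrt n|\xi_0|\le n^{-\iota}$ has probability at least $cn^{-\iota d}$. On this event, induction with (25) gives

$$|\hat P_k|=(1+o(1))\Lambda^{k-1}|\xi_0|,\qquad 1\le k\le l .$$

The induction is valid because $x+(l-2)y\le1/2$ gives $|\hat p_k|\le n^{-\iota+o(1)}$ for $k<l$. This proves (26).

*Case 3: $y=x/2>0$.* Now $\alpha/\gamma\to1$, so $h(r_k)$ is comparable to $\gamma^k$. Given $s_1,\dots,s_n$, the vectors $\xi_k/\nu_k$, $k<l$, are centered and jointly Gaussian. Their covariance blocks are

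$$\frac{(1+\Delta(r_j+r_k,0))\,\langle k_{r_j},k_{r_k}\rangle}{h_0^2\,\gamma^{(j+k)/2}}\,I .$$

By (5) and Lemma D.2, with probability tending to one the diagonal coefficients are comparable to $1$ and the others are $o(1)$. Hence the event

$$|\xi_k|\le n^{-\iota}\nu_k\quad(k\le l-2),\qquad \nu_{l-1}\le|\xi_{l-1}|\le2\nu_{l-1}$$

has probability at least $cn^{-\iota dL}$.

On this event, for $\iota<1/(4L)$, induction with (25) gives $|\hat P_k|\le n^{-\iota+o(1)}\nu_{k-1}$ and $|\hat p_k|\le n^{-\iota+o(1)}$ for $1\le k<l$. Thus $\hat P_l=\xi_{l-1}+o(\nu_{l-1})$. Since $\Lambda\le n^{o(1)}\sqrt\gamma$, this proves (26).

*Conclusion.* If $l<L$, then $x+(l-1)y>1/2$. For small $\iota$, the subtracted term in (23) is then negligible on the event in (26). If $l=L$, there is no such term. In either situation, (22), (24) and $\Lambda^2\ge\gamma$ give

$$\mathcal L\ge n^{-C\iota-o(1)}\frac{\Lambda^{2(l-1)}}{n\gamma^{2(l-1)}}\ge n^{-C\iota-o(1)-(2-1/L)} .$$

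Letting $\iota\to0$ finishes the proof. ∎

**Part 3.** These weights lie in $\Omega$, and $\zeta^2=\rho$. By (12) and (14), the right side of (22) is at least $R/2$.

Since $r_{l+1}=r_l+\alpha\mu(r_l)$ and $r\mu(r)\le1$, we have $r_{l+1}^2\le r_l^2+3$. Lemma B.2(a) then gives $F\ge c/\sqrt L$, which proves the bound.

If $1\le a\le n$, Proposition B.3 and Lemma B.2(b) give $\partial_\alpha\mathcal L<0$. This is a nonzero directional derivative in the unrestricted model too. ∎

## Appendix D. Technical lemmas

**Lemma D.1.** Let $s$ be half-normal, and let $\mathbb E_r$ denote expectation under its law tilted by $e^{-rs}$. For $r,r'\ge0$:

(a) $\mathbb Ee^{-rs}=h_0/h(r)$, $\ h'=h\mu$, and $\mu(r)=\mathbb E_rs$.

(b) $2/\pi\le h'<1$. Hence $-2/5<\mu'<0$, $\ \max\{h_0,r\}\le h(r)\le h_0+r$, and $h(2r)\le2h(r)$.

(c) The function $r\mu(r)$ is increasing and at most $1$. Hence $-r\mu'(r)\le\mu(r)$, and $\mu(r)-\mu(r+r')\le\mu(r)\,r'/(r+r')$.

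(d) $\mathbb E_rs^j\le C(1+r)^{-j}$ for $j\le2$, and $|h''(r)|\le C/(1+r)$.

*Proof.* Part (a) follows by completing the square and differentiating.

For (b), Sampford (1953) proves that the Gaussian hazard rate $h$ is convex and satisfies $0<h'<1$. Also $h'(0)=h_0^2=2/\pi$.

For (c), under the tilted law the variable $t=rs$ has density proportional to $e^{-t-t^2/(2r^2)}$ on $[0,\infty)$. These laws increase with $r$ in likelihood-ratio order, and converge to the exponential law of mean one.

For (d), the tilted law is stochastically dominated by both the half-normal law and the exponential law of rate $r$. Finally, $h''=h(\mu^2+\mu')$, and $-\mu'$ is the tilted variance. ∎

**Lemma D.2.** Fix $K$. Let $2\le d\le n$, and let $\ell\le n$ be sufficiently large. With probability at least $1-n^{-KL}$, we have $\max_is_i\le\ell$, $\ \max_i|g_i|\le\ell\sqrt d$, and

$$\partial_r^i\nabla_p^j\Delta(r,p)=\tilde O\big(\sqrt\rho\,(1+r)^{1/2-i}\big)$$

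for all $0\le r\le1/\rho$, $\ |p|\le1/\log n$ and $i,j\in\{0,1,2\}$.

*Proof.* The first two claims follow from Gaussian tails. For fixed $r,p$ and a unit vector $v$, consider

$$Y=(1+r)^{1+i}s^ie^{-rs}\mathbf 1\{s\le\ell\}\,\chi^{(j)}(\langle p,g\rangle)\langle v,g\rangle^j .$$

For $s\le\ell$ we have $((1+r)s)^ie^{-rs/2}\le C\ell^2$. Also $\mathbb Ee^{-rs/2}\le C/(1+r)$. Therefore, for $k\ge2$,

$$\mathbb E|Y|^k\le k!\,(C\ell^2)^k(1+r)^{k-1}.$$

By Bernstein's inequality, with probability at least $1-2e^{-x}$, the average of $n$ copies of $Y$ is within

$$C\ell^2\Big(\sqrt{\frac{(1+r)x}n}+\frac{(1+r)x}n\Big)$$

of its mean. Take $x=CKd\ell$. Since $\rho(1+r)\le2$, this bound is $\tilde O(\sqrt{\rho(1+r)})$.

A net of mesh $n^{-C}$ for $(r,p,v)$ has at most $e^{C'd\log n}$ points, so a union bound applies. On the event of the first two claims, the averages and their means have Lipschitz constants polynomial in $n$. The bound therefore holds uniformly.

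Removing the indicator $\mathbf 1\{s\le\ell\}$ changes the mean by $O(1/n)$. Since $\chi(x)=e^{-x}$ on $[-1,1]$, the function $\mathbb E\chi(\langle p,g\rangle)-e^{|p|^2/2}$ and its first two derivatives are $O(e^{-(\log n)^2/4})=O(1/n)$. Thus

$$\partial_r^i\nabla_p^j\Big[\frac1n\sum_ke^{-rs_k}\chi(\langle p,g_k\rangle)-\frac{h_0}{h(r)}e^{|p|^2/2}\Big]=\tilde O\big(\sqrt\rho\,(1+r)^{-1/2-i}\big).$$

The function $\Delta$ is this bracket multiplied by $h(r)e^{-|p|^2/2}/h_0$. The corresponding derivatives of that factor are $O((1+r)^{1-i})$, and the product rule finishes the proof. ∎
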